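\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\kh}{\mathbf{k}}
\newcommand{\eone}{\mathbf{e}_{1}}
\newcommand{\etwo}{\mathbf{e}_{2}}
\newcommand{\preceqD}{\preceq_{\mathbb{D}}}
\newcommand{\PD}{\mathcal{P}_{\mathbb{D}}}
\newcommand{\maj}{\succcurlyeq_{\mathrm{maj}}}
\newcommand{\Dmaj}{\succcurlyeq_{\mathbb{D},\mathrm{maj}}}
\newcommand{\Neg}{\mathcal{N}}
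\newcommand{\Yager}{\mathcal{Y}}
\newcommand{\HD}{H_{\mathbb{D}}}
\newcommand{\GiniD}{G_{\mathbb{D}}}

\title{\textbf{A Short Proof of the Majorization Theorem\\
for Generated Hyperbolic Negators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bory-Reyes, Molina-Fernandez and Sigarreta-Almira proved that a finite
hyperbolic-valued probability distribution majorizes its Yager negation, which
in turn majorizes every generated negation whose generator satisfies a
monotonicity condition, a quotient condition and a boundary condition. We give
a short self-contained proof. Under these hypotheses, the generated negation is
an average of the Yager negation with explicit symmetric weights, namely the
intercepts of the chords of the normalized generator. Jensen's inequality then
yields both majorizations, the monotonicity of the Shannon and Gini--Simpson
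entropies and, for more than two outcomes, the geometric convergence of the
iterates to the uniform distribution. The proof uses no Schur-convexity theory
and does not need the generator to vanish at the boundary.
\end{abstract}

\noindent\textbf{Keywords:} Hyperbolic numbers; negation; majorization;
Jensen's inequality.

\noindent\textbf{Mathematics Subject Classification 2020:} 94A17; 26D15; 60A05;
30G35.

\section{Introduction}

Probabilities with values in the hyperbolic numbers were axiomatized in
\cite{Alpay2017}, and a Shannon entropy for them was proposed in
\cite{Tellez2021}. In idempotent coordinates, a finite distribution of this
kind consists of two real vectors, each of which is a probability vector or
zero.

Negation of real distributions begins with Yager \cite{Yager2015}, who replaced
each of the $n$ probabilities $x_j$ by $(1-x_j)/(n-1)$. Batyrshin et
al.~\cite{Batyrshin2021} generated further negations by applying a
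non-increasing function to the entries and normalizing. Yager's map is given by
a doubly stochastic matrix, and Srivastava \cite{Srivastava2024} studied it by
means of Jensen's inequality. Bruno and Vaccaro \cite{Bruno2026} treated all
linear negators through majorization and symmetric channels.

Bory-Reyes, Molina-Fernandez and Sigarreta-Almira \cite{Bory2026} brought
negation to the hyperbolic setting. Their main theorem
\cite[Theorem~5.2]{Bory2026}, with the proposition that precedes it, places the
Yager negation $\Yager(P)$ between a distribution $P$ and its generated
negation $\Neg_\Phi(P)$ in the majorization order. The generator $\Phi$ may be
nonlinear, but it must satisfy the monotonicity, quotient and boundary
conditions recalled in Remark~\ref{rem:hypotheses}. From this they deduce that
entropy does not decrease and, for $n>2$, that the iterates become uniform. The
sequel \cite{Molina2026} quotes the theorem with the same hypotheses.

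On each active component, the comparison of $\Yager(P)$ with $\Neg_\Phi(P)$ is
a case of the monotone ratio criterion of Marshall, Olkin and Proschan
\cite{MOP1967}; see also \cite[Section~5.B]{Marshall2011}. Economists know it
as the Fellman--Jakobsson theorem \cite{Fellman1976,Jakobsson1976}, with later
proofs in \cite{Damjanovic2005,Egghe2009}. The usual arguments sort the entries
and compare partial sums, either through a double sum, as in \cite{Bory2026},
or by locating the point where the two sorted vectors cross. Thus the shortest
route to the results above that we can assemble from earlier work has three
parts: an averaging argument for Yager's map, a partial-sum argument for the
generator, and the theorem that majorization implies convex-function
inequalities \cite{Hardy1934}, which gives entropy increase and convergence.

The purpose of this note is to show that averaging alone is enough. If $y$ and
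$q$ are corresponding active components of $\Yager(P)$ and $\Neg_\Phi(P)$, the
hypotheses say that the line through $(y_i,q_i)$ and $(y_j,q_j)$ has
non-negative slope and non-negative intercept. These intercepts turn out to be
symmetric weights that average $y$ into $q$. Checking this takes one two-sided
inequality and one summation. Each conclusion then follows by choosing a convex
function in Jensen's inequality. The averaging principle and its use for
Yager's map are known, as is the ratio criterion. Our contribution is the
choice of weights, of which we know no earlier use, and the resulting proof.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:majorization}
recalls majorization and entropy and proves the averaging principle.
Section~\ref{sec:main} contains the proof of the theorem, its consequences and
two examples.

\section{Hyperbolic-valued distributions and their negators}
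\label{sec:prelim}

The notions in this section are those of \cite{Bory2026}. Throughout, $n\ge2$
is fixed, and unrestricted sums run from $1$ to $n$.

\subsection{Hyperbolic numbers}

Let $\D=\{a+\kh b\mid a,b\in\R\}$, where $\kh^2=1$, and put $\eone=(1+\kh)/2$
and $\etwo=(1-\kh)/2$. In the coordinates $z=z^{(1)}\eone+z^{(2)}\etwo$, both
operations of $\D$ act component-wise. We write $z\preceqD z'$ if
$z^{(\ell)}\le z'^{(\ell)}$ for $\ell=1,2$, and we set
\[
\D^+=\{z\mid 0\preceqD z\},
\qquad
[0,1]_\D=\{z\mid 0\preceqD z\preceqD 1\}.
\]
The superscript $(\ell)$ also denotes components of $\D$-valued vectors and
functions.

\subsection{Distributions and generated negators}

\begin{definition}
The set $\PD(n)$ of hyperbolic-valued probability distributions consists of all
$P=(p_1,\ldots,p_n)\in[0,1]_\D^n$ whose mass $s(P)=\sum_jp_j$ belongs to
$\{1,\eone,\etwo\}$. The component $\ell$ is \emph{active} if
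$s^{(\ell)}(P)=1$. Otherwise $P^{(\ell)}=0$, and it is \emph{inactive}. The
uniform distribution of mass $s$ is $U_n^s=(s/n,\ldots,s/n)$.
\end{definition}

\begin{definition}
An \emph{admissible generator} is an order-reversing map
$\Phi:[0,1]_\D\to\D^+$ such that $Z_\ell^\Phi(P)=\sum_j\Phi^{(\ell)}(p_j)$ is
positive whenever $\ell$ is an active component of some $P\in\PD(n)$. The
generated negator and the Yager negator are given by
\[
\Neg_\Phi(P)_j^{(\ell)}=
\begin{cases}
\Phi^{(\ell)}(p_j)/Z_\ell^\Phi(P), & \ell\text{ active},\\
0, & \ell\text{ inactive},
\end{cases}
\qquad
\Yager(P)_j=\frac{s(P)-p_j}{n-1}.
\]
\end{definition}

Both maps send $\PD(n)$ into itself and preserve the mass.

\section{Majorization, entropy and averaging}
\label{sec:majorization}

For $u\in\R^n$, let $u_1^\downarrow\ge\cdots\ge u_n^\downarrow$ be its entries
in decreasing order. We write $u\maj v$ if
$\sum_{i\le k}v_i^\downarrow\le\sum_{i\le k}u_i^\downarrow$ for
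$k=1,\ldots,n$, with equality for $k=n$.

\begin{definition}[\cite{Tellez2021,Bory2026}]
For $P,R\in\PD(n)$ of equal mass, $P\Dmaj R$ means that
$P^{(\ell)}\maj R^{(\ell)}$ for $\ell=1,2$. The strong hyperbolic Shannon
entropy $\HD$ and the hyperbolic Gini--Simpson entropy $\GiniD$ have components
\[
\HD^{(\ell)}(P)=-\sum_jp_j^{(\ell)}\log p_j^{(\ell)},
\qquad
\GiniD^{(\ell)}(P)=s^{(\ell)}(P)-\sum_j\bigl(p_j^{(\ell)}\bigr)^2,
\]
where $0\log0=0$.
\end{definition}

Our only tool is the elementary half of the classical link between majorization
and doubly stochastic matrices \cite{Hardy1934,Marshall2011}. We include its
standard proof.

\begin{proposition}
\label{prop:averaging}
Let $(a_{ij})$ be a symmetric non-negative $n\times n$ matrix with row sums
$r_i\le1$. Let $u\in[0,1]^n$, and put
\[
v_i=(1-r_i)u_i+\sum_ja_{ij}u_j .
\]
Then $\sum_if(v_i)\le\sum_if(u_i)$ for every convex $f:[0,1]\to\R$, and
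$u\maj v$.
\end{proposition}

\begin{proof}
By Jensen's inequality and symmetry,
\[
\sum_if(v_i)\le\sum_i(1-r_i)f(u_i)+\sum_jr_jf(u_j)=\sum_if(u_i).
\]
The choices $f(t)=\pm t$ show that $u$ and $v$ have the same sum. The choice
$f(t)=\max\{t-c,0\}$, with $c=u_k^\downarrow$, gives
\[
\sum_{i\le k}v_i^\downarrow
\le kc+\sum_if(v_i)
\le kc+\sum_if(u_i)
=\sum_{i\le k}u_i^\downarrow. \qedhere
\]
\end{proof}

\section{Majorization, entropy increase and uniformization under negation}
\label{sec:main}

We state the hypothesis with its denominators cleared, so that entries equal to
$1$ need no separate treatment.

\begin{theorem}
\label{thm:main}
Let $n\ge2$, and let $\Phi$ be an admissible generator. Assume that, for every
$P\in\PD(n)$ and every active $\ell$, the numbers $x_j=p_j^{(\ell)}$ and
$w_j=\Phi^{(\ell)}(p_j)$ satisfy
\begin{equation}
\label{eq:C}
x_i\le x_j
\quad\Longrightarrow\quad
w_j\le w_i
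\quad\text{and}\quad
w_i(1-x_j)\le w_j(1-x_i).
\end{equation}
Then, for every $P\in\PD(n)$,
\[
P\Dmaj\Yager(P)\Dmaj\Neg_\Phi(P),
\]
and in particular $P\Dmaj\Neg_\Phi(P)$. Moreover, for $\ell=1,2$ and every
convex $f:[0,1]\to\R$,
\begin{equation}
\label{eq:convex}
\sum_jf\bigl(\Neg_\Phi(P)_j^{(\ell)}\bigr)
\le\sum_jf\bigl(\Yager(P)_j^{(\ell)}\bigr)
\le\sum_jf\bigl(p_j^{(\ell)}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
In an inactive component all three vectors vanish. Let $\ell$ be active, and
consider the probability vectors $x=P^{(\ell)}$, $y=\Yager(P)^{(\ell)}$ and
$q=\Neg_\Phi(P)^{(\ell)}$. It suffices to show that
Proposition~\ref{prop:averaging} applies to $(u,v)=(x,y)$ and to $(u,v)=(y,q)$.
For the first pair this is clear, since $y_i=\sum_{j\ne i}x_j/(n-1)$.

For the second pair, \eqref{eq:C} says that $y_i\ge y_j$ implies $q_j\le q_i$
and $q_iy_j\le q_jy_i$. Hence
\begin{equation}
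\label{eq:sandwich}
0\le q_jy_i-q_iy_j\le\min\{q_i,q_j\}\,(y_i-y_j)
\qquad\text{whenever }y_i\ge y_j .
\end{equation}
Define a symmetric matrix by
\[
a_{ij}=\frac{q_jy_i-q_iy_j}{y_i-y_j},
\]
with $a_{ij}=0$ if $y_i=y_j$, in which case the numerator vanishes by
\eqref{eq:sandwich}. Again by \eqref{eq:sandwich}, $0\le a_{ij}\le q_j$ for all
$i,j$, so the row sums satisfy $r_i\le1$. Finally,
\[
\sum_ja_{ij}(y_i-y_j)=\sum_j(q_jy_i-q_iy_j)=y_i-q_i,
\]
that is, $q_i=(1-r_i)y_i+\sum_ja_{ij}y_j$.
\end{proof}

\begin{remark}
\label{rem:hypotheses}
In the same notation, the hypotheses of \cite[Theorem~5.2]{Bory2026} on an
admissible generator are that $w_j=0$ whenever $x_j=1$, and that
\[
x_i\le x_j<1
\quad\Longrightarrow\quad
w_j\le w_i
\quad\text{and}\quad
\frac{w_i}{1-x_i}\le\frac{w_j}{1-x_j}.
\]
They imply \eqref{eq:C}. If $x_j<1$, clear the denominators. If $x_j=1$, then
$w_j=0\le w_i$, and the last inequality in \eqref{eq:C} reads $0\le0$. Thus
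Theorem~\ref{thm:main} contains that theorem in full, together with
\cite[Proposition~5.1]{Bory2026}.
\end{remark}

The next statement recovers \cite[Corollary~5.3]{Bory2026}, without the
assumption $\varphi_\ell(1)=0$ made there.

\begin{corollary}
\label{cor:concave}
Let $\Phi(z)=\varphi_1(z^{(1)})\eone+\varphi_2(z^{(2)})\etwo$ be admissible,
with $\varphi_1,\varphi_2:[0,1]\to[0,\infty)$ non-increasing and concave. Then
$\Phi$ satisfies the hypotheses of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Let $x_i\le x_j$. Monotonicity gives $w_j\le w_i$. Concavity at the points
$x_i\le x_j\le1$ gives
\[
(1-x_i)w_j\ge(1-x_j)w_i+(x_j-x_i)\varphi_\ell(1)\ge(1-x_j)w_i. \qedhere
\]
\end{proof}

The entropy and convergence results
\cite[Theorem~5.4, Proposition~5.5 and Theorem~5.6]{Bory2026} come from three
choices of $f$ in \eqref{eq:convex}. They involve the quadratic deviation and
the hyperbolic separation, given for $P,R\in\PD(n)$ by
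\[
\mathcal Q^{(\ell)}(P)=\sum_j\Bigl(p_j^{(\ell)}-\frac{s^{(\ell)}(P)}{n}\Bigr)^2,
\qquad
d_\D(P,R)^2=\sum_j\bigl|(P-R)_j^{(1)}(P-R)_j^{(2)}\bigr|.
\]

\begin{corollary}
\label{cor:entropy}
Let $\Phi$ satisfy the hypotheses of Theorem~\ref{thm:main}, let $P\in\PD(n)$,
and put $P_m=\Neg_\Phi^m(P)$. Then
\[
\HD(P)\preceqD\HD(\Neg_\Phi(P)),
\qquad
\GiniD(P)\preceqD\GiniD(\Neg_\Phi(P)),
\]
and, for all $m\ge0$ and $\ell=1,2$,
\[
\mathcal Q^{(\ell)}(P_m)\le\frac{\mathcal Q^{(\ell)}(P)}{(n-1)^{2m}},
\qquad
d_\D\bigl(P_m,U_n^{s(P)}\bigr)^2
\le\frac{\sqrt{\mathcal Q^{(1)}(P)\,\mathcal Q^{(2)}(P)}}{(n-1)^{2m}}.
\]
If $n>2$, then $P_m$ converges to $U_n^{s(P)}$ in both components.
\end{corollary}

\begin{proof}
The entropy inequalities are \eqref{eq:convex} with $f(t)=t\log t$ and
$f(t)=t^2$. In an active component we have
$y_j-\frac1n=-\frac1{n-1}\bigl(x_j-\frac1n\bigr)$, so $f(t)=(t-\frac1n)^2$
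gives
\[
\mathcal Q^{(\ell)}(\Neg_\Phi(P))
\le\mathcal Q^{(\ell)}(\Yager(P))
=\frac{\mathcal Q^{(\ell)}(P)}{(n-1)^2}.
\]
In an inactive component these quantities are zero. Iteration proves the first
estimate, and the Cauchy--Schwarz inequality turns it into the second. By the
first estimate, every entry of $P_m^{(\ell)}$ lies within
$(n-1)^{-m}\sqrt{\mathcal Q^{(\ell)}(P)}$ of $s^{(\ell)}(P)/n$. This bound
tends to zero when $n>2$.
\end{proof}

The first example below displays the weights. The second is a generator that
does not vanish at the boundary.

\begin{example}
Let $\Phi(z)=1-z^2$, to which Corollary~\ref{cor:concave} applies. For
$x_i\ne x_j$ the weights are $a_{ij}=(1-x_i)(1-x_j)/Z_\ell^\Phi(P)$. If $n=3$
and an active component is $x=(\frac12,\frac13,\frac16)$, the identity that
averages $y$ into $q$ reads
\[
\frac1{94}
\begin{pmatrix}67&12&15\\12&62&20\\15&20&59\end{pmatrix}
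\begin{pmatrix}3/12\\4/12\\5/12\end{pmatrix}
=\frac1{94}\begin{pmatrix}27\\32\\35\end{pmatrix}.
\]
\end{example}

\begin{example}
The admissible generator $\Phi(z)=e^{-z^{(1)}}\eone+e^{-z^{(2)}}\etwo$ produces
the exponential negation of Wu, Deng and Xiong \cite{Wu2020} in each active
component. It satisfies \eqref{eq:C}, because $e^{-t}$ and $(1-t)e^t$ are both
non-increasing on $[0,1]$. Hence Theorem~\ref{thm:main} and
Corollary~\ref{cor:entropy} apply, although $\Phi(1)\ne0$.
\end{example}

\section{Conclusions}

Under condition \eqref{eq:C}, a generated negator acts on each active component
by two successive symmetric averagings. The first is Yager's map. The second
depends on the distribution, and its off-diagonal weights are chord intercepts.
The quotient condition makes these weights non-negative, and monotonicity keeps
their row sums at most $1$. The majorization theorem of \cite{Bory2026} and its
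consequences for entropy and iteration are thereby reduced to Jensen's
inequality, with the same constants.

\end{document}
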